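# A Universal Distinct-Sampling Sketch for Graph Queries over Flow-Update Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

A network monitor sees flows being inserted and deleted, often many per address pair, and must answer questions about the graph of currently active pairs. Ganguly, Garofalakis, Rastogi and Sabnani answered one such question, the top-$k$ distinct-source frequencies, by delete-resistant distinct sampling. We show that distinct sampling is universal for this kind of problem, up to polynomial overhead.

Consider any query that depends only on the active graph, respects renaming of the $m$ addresses, and has answers that name at most $k$ addresses. Suppose that some randomized one-pass algorithm answers it in $S$ bits on all streams of a fixed polynomial length, where counts stay nonnegative but may exceed one. Then the query can be answered from one explicit sketch of $\mathrm{poly}(S,k,\log m,1/\delta)$ bits, with error probability larger by at most $\delta$. Apart from its size, the sketch depends on neither the query nor the algorithm. Random hash functions are free in our model, and decoding is computationally unrestricted.

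Consequently, streaming space for these queries is polynomially equivalent to the number of non-adaptive emptiness tests. In the same model, we show that distinguishing *any* two $d$-regular graphs, up to renaming, takes $m^{\Omega(\gamma)}$ bits when $d\le m^{1-\gamma}$ for a fixed $\gamma>0$.

**Keywords:** Data-streaming algorithms, distinct sampling, multigraph streams, universal sketches, lower bounds.

## 1 Introduction

Many signs of a network attack lie in who is talking to whom. In a SYN flood, one destination has half-open connections from many different sources. A scanner contacts many different destinations, and a botnet may appear as a dense block of sources with common targets. Each of these is a feature of the *active graph*, whose edges are the address pairs with at least one outstanding flow. None depends on the number of flows per pair, or on the numerical values of the addresses.

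Ganguly et al. [12] designed the Distinct-Count Sketch for the first of these features. It samples active pairs uniformly, whatever their multiplicities, and it supports deletions. Their work leads to a general question. When the next kind of attack calls for a different feature, must we design a different synopsis? A clever algorithm might use cancellation among counters, or adapt its sample to the traffic, to see something that distinct sampling misses. We prove that such techniques can save at most a polynomial amount of space.

**Prior Work.** Queries on the active graph have mostly been studied one at a time. Examples include degree statistics [9, 12, 16], connectivity [1], and small matchings and vertex covers [8]. Kallaugher, Kapralov and Price [19] proved that vertex sampling is an optimal linear sketch for counting a fixed connected subgraph in bounded-degree graphs. Theirs is the closest result to ours in spirit. It gives sharp exponents for one family of queries, whereas we give a polynomial bound for all renaming-invariant queries on all graphs.

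A second line of work converts streaming algorithms with deletions into linear sketches [2, 15, 20, 21]. Jiang, Liu and Yu [17] recently obtained such a conversion for streams of polynomial length. In these results the sketch is extracted from the given algorithm, so it changes with the query. Universal sketches are known for classes of functions of a frequency vector [6, 7], where all coordinates may be permuted. Graph queries have much less symmetry, since only the vertices may be permuted. To our knowledge, no canonical form for them was known even among linear sketches. The analogous statement in dense-graph property testing is the theorem of Goldreich and Trevisan [14].

**Our Contributions.** Our results concern one-pass algorithms on streams in which counts stay nonnegative and may be polynomially large. Section 2 gives the exact model.

- **One Synopsis for All Anonymous Queries.** We describe the *Distinct-Sample Grid*, which hashes addresses to colors and keeps a distinct sample for each pair of colors. With polynomial overhead, it replaces every algorithm for every query on the active graph that respects renaming (Theorem 6.3). The algorithm need not be linear, and the query need not be stable under small changes to the graph.

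- **A Characterization of Streaming Space.** The grid is decoded using only which of its counters are zero. Hence streaming space for these queries is polynomially equivalent to non-adaptive OR-query complexity (Corollary 6.4).

- **A Lower Bound for Every Pair of Sparse Regular Graphs.** Let two graphs have the same degree sequence, with average degree $d>0$ and maximum degree $\Delta$. Distinguishing them up to renaming requires $S+\log m=\Omega((md^2/\Delta^3)^{c'})$, for an absolute constant $c'>0$ (Theorem 7.1). On sparse, balanced traffic, therefore, small-space anonymous queries cannot separate graphs with the same distinct frequencies.

The polynomial overhead is large, and we do not optimize it. We bound the space and update cost of the synopsis, but not the cost of decoding it.

## 2 System Model and Problem Formulation

**Stream-Processing Model.** Let $V$ be a set of $m\ge2$ addresses, let $E$ be the set of unordered pairs of distinct addresses, and put $N=|E|$. A *legal stream* consists of at most $m^{40}$ updates $(z,\pm1)$, with $z\in E$, during which no net count $x_z$ becomes negative. Its *active graph* is $G=\{z:x_z>0\}$. A *relabeling* is a permutation of $V$.

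Our results also hold in the *two-sorted* model of [12]. There, $V$ consists of $m$ sources and $m$ destinations, $E$ consists of the source–destination pairs, and a relabeling permutes each sort separately.

We write each edge as $(u,v)$, with the smaller address (or the source) as its *tail* $u$ and the other address as its *head* $v$. Products $A\times A'$ always exclude the diagonal. The proofs are written for one sort. For two sorts, read each class of vertices or labels as two classes, one for tails and one for heads.

An *$S$-bit monitor* has $2^S$ states and free access to a random string. Its transition and output rules are arbitrary total functions. Our synopsis likewise has free access to random hash functions. Streams are fixed independently of this randomness.

**Problem Formulation.** An *answer* is a bit string together with a list of at most $k$ addresses. A *query* specifies the acceptable answers for each graph. It is *anonymous* if relabeling the graph and the list together preserves acceptability. This covers decision, approximation, promise and search problems, including the top-$k$ problem of [12]. A monitor has *error* $\epsilon$ if, on every legal stream, its final answer is acceptable with probability at least $1-\epsilon$.

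**Conventions.** Logarithms are binary unless written $\ln$. Fix $\delta\in(0,1/2)$ and let
$$\sigma=(S+k+\log m)/\delta,\qquad B=\lceil\sigma^{c_0}\rceil,\qquad r=\lceil5\log m\rceil .$$
The notation $\tilde O(\cdot)$ hides a factor $\sigma^{O(1)}$ whose exponent does not depend on $c_0$. The absolute constant $c_0$ is chosen last, sufficiently large. A quantity is *negligible* if it is $\tilde O(1/B)$. All lemmas after Section 3 assume $m\ge B^6$.

| Symbol | Semantics |
|---|---|
| $m$, $N$ | Number of addresses (per sort) and of address pairs |
| $S$, $k$ | Memory of the given monitor; number of addresses in an answer |
| $K$ | Size parameter of our synopsis |
| $\kappa(T)$ | Kernel of a set $T$ of timed pairs (Section 4) |
| $\omega[G]$ | Timed image of $G$ under a relabeling $\omega$ (Section 5) |

Table 1: Notation.

## 3 The Distinct-Sample Grid Synopsis

**The Data Structure.** The synopsis combines geometric hashing [11], count signatures [12], and the grouping of edges by the colors of their endpoints [8, 22]. It uses the following independent, fully random functions.

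- Two *level* functions $h,h':V\to\{1,\dots,\lceil\log m\rceil+1\}$, each taking a value at least $i$ with probability $2^{1-i}$.
- For each table $t=1,\dots,K$, a uniform *bucket* function $g_t:V\to[K^3]$.
- For each table $t$ and pair $z$, a *clock* $\xi_t(z)$, exponentially distributed with mean one.

The *color* of $u$ in table $t$ is $(h(u),h'(u),g_t(u))$. Cut the interval $[(Km)^{-2},2\ln K]$ into $O(K^2\log(Km))$ *slots*, each with endpoint ratio at most $1+K^{-2}$. A table has one cell for each tail color, head color and slot. It ignores pairs whose clocks lie outside the interval.

For each bit position in the name of a pair, and each bit value, a cell stores the net count of its pairs that have that value in that position. The cell contains no active pair exactly when all these counters are zero. It contains one active pair exactly when each position has one nonzero counter, and the pair can then be read off.

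**Maintenance.** An update changes at most one cell per table, hence $O(K\log m)$ counters. There are $O(K^9\log^3m\log(Km))$ counters in total, each of $O(\log m)$ bits.

**Drawing Samples.** A *region* is a set $(A\setminus X)\times(A'\setminus X')$, where membership in $A$ and $A'$ is determined by $(h,h')$, and $|X|,|X'|\le K$. A *draw* from a region uses a fresh table. It returns the active pair of smallest clock in the region, or reports that there is none. If the region has $f>0$ active pairs, the returned pair is uniform among them and its clock is exponential with mean $1/f$.

**Lemma 3.1** *Except with probability $O(1/K)$, any $K$ adaptively chosen draws can be answered from the hash functions and the zero pattern of the counters.*

**Proof:** In table $t$, inspect the cells whose levels belong to $A\times A'$ and whose two buckets avoid $g_t(X)$ and $g_t(X')$, respectively. Decode the earliest nonempty slot. There are only three ways to fail: an endpoint of the true minimizer lies in an excluded bucket, its clock is outside all slots, or the next clock is within a factor $1+K^{-2}$ of it. Each has probability $O(K^{-2})$. ∎

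From now on we treat draws as exact.

## 4 From an Arbitrary Monitor to a Small Sample

We first show that a monitor can be replaced by a small subset of the active pairs, which we call its *kernel*. This step does not use anonymity. The rule that selects the kernel depends on the monitor, and Sections 5 and 6 remove that dependence from the synopsis.

**Updates the Monitor Cannot Notice.** As in [15, 17], we insert random batches and later cancel them. We analyze this by entropy increments, in the manner of [18].

Let $J=m^{34}$. Insert independent uniform vectors $X_1,\dots,X_J\in\{0,1\}^E$, and let $\Sigma$ be their sum. The *history* consists of the monitor's random string and its state after each batch. Given the history, the $X_i$ are independent, and each is uniform on some set $A_i$.

For $x\in\mathbb Z^E$, let $\mathrm{Out}(x)$ be the output after we continue by feeding $x-\Sigma$, one coordinate at a time. If all entries of $x$ lie in $[0,m^9]$, the whole stream is legal and ends at $x$. Conditionally on the history, define
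$$\|v\|=d_{TV}(\Sigma,\Sigma+v).$$
This function is symmetric and subadditive. Since the output depends only on the history and $x-\Sigma$,
$$d_{TV}(\mathrm{Out}(x),\mathrm{Out}(y))\le\|x-y\|.\tag{1}$$

Put $s=S+\lceil\log(20J/\delta)\rceil$ and $\eta=m^{-16}$. Call the history *good* if every set of $s$ pairs supports a nonzero $v\in\{0,\pm1\}^E$ with $\|v\|\le\eta$.

**Lemma 4.1** *The history is good with probability at least $1-\delta/10$.*

**Proof:** Each batch has at most $2^S$ outcomes. So all $|A_i|\ge2^{N-s+1}$, except with probability $J2^{S-s+1}\le\delta/10$. Fix such a history and any set of $s$ pairs.

Let $U_i$ and $O_i$ be the parts of $X_i$ inside and outside this set. Put $O=(O_1,\dots,O_J)$ and $\Sigma_i=U_1+\dots+U_i$. In natural units,
$$\sum_i I(U_i;\Sigma_i\mid O)=\sum_i\big(H(\Sigma_i\mid O)-H(\Sigma_{i-1}\mid O)\big)\le s\ln(J+1).$$
Choose an $i$ whose term is at most $\iota=s\ln(J+1)/J$. Let $U_i'$ be a conditionally independent copy of $U_i$ given $O_i$. Let $d_O(v)$ be the variation distance between $\Sigma_{i-1}$ and $\Sigma_{i-1}+v$ given $O$. By Pinsker's inequality and the triangle inequality,
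$$\mathbf E\,d_O(U_i-U_i')\le\sqrt{2\iota}.$$

The function $d_O$ depends only on $O_1,\dots,O_{i-1}$, so it is independent of $U_i-U_i'$. Also, $\|v\|\le\mathbf E\,d_O(v)$ for each fixed $v$ supported on our set, because mixing and adding independent terms cannot increase variation distance. Hence $\mathbf E\|U_i-U_i'\|\le\sqrt{2\iota}$.

At most $2^{N-s}\le|A_i|/2$ members of $A_i$ are determined by their outside part. Thus $\Pr[U_i\ne U_i']\ge1/4$, and some nonzero difference has norm at most $4\sqrt{2\iota}\le\eta$. ∎

**Spanning.** Fix a good history. A set $T$ of pairs *spans* $z$ if $\|\mathbf 1_z-v\|\le\eta$ for some $v\in\{0,\pm1\}^T$ with at most $s$ nonzero entries. Spanning is monotone in $T$, but need not be transitive.

Let $\mathrm{rk}(T)$ be the greatest length of a sequence from $T$ in which no term is spanned by its predecessors. Then $\mathrm{rk}(T)<s$. Indeed, any $s$ distinct terms support a vector as in Lemma 4.1, and the last term in its support is spanned by the earlier ones. Moreover, adding a pair that $T$ does not span raises the rank by at least one.

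Let $T_p$ include each member of a family $T$ of pairs independently with probability $p$. Then
$$\sum_{z\in T}\Pr[\,T_p-z\text{ does not span }z\,]\le s/p.\tag{2}$$
This is the usual sampling-lemma argument [13]. Multiplied by $p$, the left side is the expected number of members of $T_p$ not spanned by the others, and that number is at most $\mathrm{rk}(T_p)$.

**Epochs and Kernels.** Put $R=\lceil20s^2\log N/\delta\rceil$ and $D=\lceil\log_RN\rceil$. A random *epoch* is a value in $\{0,\dots,D\}$ that is at most $a$ with probability $p_a=R^{a-D}$. Let $\pi_a\le p_a$ be the probability that it equals $a$. A *timed pair* $(z,a)$ is a pair together with an epoch.

For a set $T$ of timed pairs, define its *closure* in order of increasing epoch. The set $T$ *implies* $(z,a)$ if the members of the closure with epochs below $a$ span $z$. The closure consists of $T$ and everything it implies. The *kernel* $\kappa(T)$ consists of the members of $T$ that it does not imply. These are the extreme points of a convex geometry [10]. Induction on the epoch gives two properties.

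- **(K1)** If $T\subseteq T'$, then $T'$ implies everything that $T$ implies. In particular, $\kappa(T')\cap T\subseteq\kappa(T)$.
- **(K2)** If $\kappa(T)\subseteq T'\subseteq T$, then $T$ and $T'$ imply the same timed pairs and have the same kernel.

Together they give $\kappa(T\cup T')=\kappa(\kappa(T)\cup T')$.

To recover an answer from a kernel, we give early epochs large multiplicities. Their random fluctuations will hide all the pairs outside the kernel. Let $W_a=R^{3(D-a)}\le m^9$. Define a randomized map $\Phi$ on sets of timed pairs as follows. Give each $(z,a)$ an independent uniform weight in $\{1,\dots,W_a\}$, form the resulting count vector $x$, and sample $\mathrm{Out}(x)$ given the history.

**Lemma 4.2** *Let $\hat T$ be obtained by giving independent epochs to the edges of a graph $T$.*

*(a) For every good history, $\mathbf E|\kappa(\hat T)|\le\bar s:=1+DRs=\tilde O(1)$.*

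*(b) If the monitor has error $\epsilon$, then with probability at least $1-\epsilon-\delta/2$ the history is good and $\Phi(\kappa(\hat T))$ is acceptable for $T$.*

**Proof:** (a) In expectation, epoch $0$ contributes at most $Np_0\le1$. By (2), each epoch $a\ge1$ contributes at most $p_as/p_{a-1}=Rs$.

(b) Give weights as above to all of $\hat T$, obtaining a vector $x$ with support $T$. This vector is independent of the batches and of the monitor's random string. So $\mathrm{Out}(x)$ is acceptable with probability at least $1-\epsilon$. Fix a good history, and let $x_\kappa$ be the restriction of $x$ to the kernel. We compare $\mathrm{Out}(x)$ with $\mathrm{Out}(x_\kappa)$.

Define the *cost* of an integer vector $v$ supported on the kernel to be $\sum_{(y,a)\in\kappa(\hat T)}|v_y|/W_a$. Every $(z,a)$ in the closure has a *representative* $v$ with cost at most $1/W_a$ and $\|\mathbf 1_z-v\|\le(s+1)^a\eta$. A kernel member represents itself. For an implied member, take the signed sum of at most $s$ earlier representatives, and use $s/W_{a-1}\le1/W_a$.

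For $(z,a)\in\hat T\setminus\kappa(\hat T)$, let $b<a$ be the least integer $b\ge-1$ such that the closure members of epoch at most $b$ span $z$. Choose a representative $v^z$ of cost at most $s/W_b$, with $v^z=0$ if $b=-1$. The expected number of pairs with given $a>b\ge1$ is at most $p_as/p_{b-1}=sR^{a-b+1}$, by (2). The same bound holds for $b=0$, since $Np_a\le R^a$.

Put $x'=x_\kappa+\sum_zx_zv^z$, summing over pairs outside the kernel. Then
$$\|x-x'\|\le NW_0R^D\eta\le N(RN)^4\eta\le m^{-2}.$$
Condition on the epochs and on the weights outside the kernel. Now $x'$ is a fixed translate of $x_\kappa$, whose coordinates are independent and uniform. Their variation distance is at most the cost of the translation, whose expectation is at most
$$\sum_{a>b\ge0}sR^{a-b+1}\cdot\frac{sW_a}{W_b}\le\frac{2Ds^2}{R}\le\frac\delta{10}.$$
Together with (1) and Lemma 4.1, this proves (b). ∎

## 5 The Kernel of a Randomly Relabeled Graph

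Fix a good history. For a relabeling $\omega$, we call $\omega(u)$ the *label* of vertex $u$. For an edge set $F$, write $\omega[F]$ for its image, with an independent epoch on each edge. We keep the order of the two labels for bookkeeping, although spanning and kernels ignore it.

For an anonymous query, Lemma 4.2 reduces our task to simulating $\kappa(\omega[G])$ for a uniform $\omega$. The idea is that, apart from a few hub vertices, the edges that can reach the kernel rarely share an endpoint. They therefore behave like a Poisson process, whose intensity depends only on edge counts. This section supplies the tools to make that precise.

**A Poisson Approximation.** Let the vertices of a set $C$ have fixed labels. Partition the other vertices into classes of size at least $n_0\ge8$. Let $\omega$ map each class onto a prescribed set of labels by an independent uniform bijection. Let $G_C$ be a set of edges that meet $C$, put $Y=\kappa(\omega[G_C])$, and let $F$ be a set of edges that miss $C$.

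A *ticket* $\theta=(e,z,a)$ *occurs* if the edge $e\in F$ has ordered image $z$ and epoch $a$. Fix a family of tickets, discard those that cannot occur, and let $w_\theta$ be their probabilities. Let $\Xi$ be the set of those that occur. Let $\Pi$ be an independent multiset in which the multiplicities are independent Poisson variables with means $w_\theta$.

Put $\lambda=\sum_\theta w_\theta$. The *load* $\phi$ is the maximum, over vertices $u\notin C$ and possible labels $\alpha$, of the expected number of occurring tickets at $u$ given $\omega(u)=\alpha$.

Finally, let $\mathsf A(Y,\Gamma)$ be any answer-valued function of $Y$ and a multiset $\Gamma$ of tickets, whose list consists of labels. To *translate* this answer, replace each listed label by a vertex. Use the first ticket of $\Gamma$, in a fixed order, that mentions the label. If there is none, use $\omega^{-1}$. For $\Gamma=\Xi$, translation is simply $\omega^{-1}$.

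**Lemma 5.1** *The translations of $\mathsf A(Y,\Xi)$ and $\mathsf A(Y,\Pi)$ are within variation distance $O\big((\bar s+\lambda+k)(\phi+\lambda/n_0)\big)$.*

**Proof:** We use a version of the Stein–Chen coupling method [5]. Let $g(Y,\Gamma,\omega)$ indicate that the translated answer lies in a given set. Let $\nabla_\theta g$ be the change in $g$ when $\theta$ is added to $\Gamma$. For $t\in[0,1]$, obtain $\Gamma_t$ by keeping each ticket of $\Gamma$ with probability $t$ and adding an independent Poisson multiset with means $(1-t)w_\theta$. Then $\Xi_t$ interpolates between $\Pi$ and $\Xi$, and
$$\frac d{dt}\mathbf E\,g(Y,\Xi_t,\omega)=\sum_\theta w_\theta\Big(\mathbf E\big[\nabla_\theta g(Y,(\Xi-\theta)_t,\omega)\,\big|\,\theta\in\Xi\big]-\mathbf E\,\nabla_\theta g(Y,\Xi_t,\omega)\Big).\tag{3}$$

Fix $\theta=((u,v),(\alpha,\beta),a)$, and put $u'=\omega^{-1}(\alpha)$ and $v'=\omega^{-1}(\beta)$. Give $u$ the label $\alpha$ by one swap, give $v$ the label $\beta$ by another, and set the epoch of $(u,v)$ to $a$. Mark the resulting variables with stars. For each value of $(u',v')$, the swaps form a bijection onto the labelings that send $(u,v)$ to $(\alpha,\beta)$. Hence the starred variables have the conditional law in (3), and they are independent of $(u',v')$.

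Let $X$ be the set of vertices outside $C$ that lie on an edge represented in $Y$ or $\Xi$. Define $X^*$ likewise from $Y^*$ and $\Xi^*-\theta$. Only the vertices of $Q=\{u,v,u',v'\}$ change labels. If $Q$ misses $X\cup X^*$, then $(Y,\Xi)=(Y^*,\Xi^*-\theta)$, by (K2). Use the same interpolation randomness on both sides. The two values of $\nabla_\theta g$ then agree unless one of the following events holds.

1. $Q$ meets $X$, or $\mathsf A(Y,\Xi_t)$ lists a label in $\omega(Q)$.
2. One of $u,v$ lies in $X^*$.
3. Event 2 fails, and one of $u',v'$ lies in $X^*$.
4. $\mathsf A(Y^*,(\Xi^*-\theta)_t+\theta)$ lists $\omega^*(u')$ or $\omega^*(v')$.

We bound the probability of each event, summed over $\theta$ with weights $w_\theta$. The tickets involving a given vertex have total weight at most $\phi$, and so do those involving a given label. Since $\mathbf E|X|\le2(\bar s+\lambda)$, event 1 contributes $O(\phi(\bar s+\lambda+k))$. Each of $u',v'$ is uniform in its class, so event 4 contributes at most $2k\lambda/n_0$.

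For the other two events, choose an independent set $U$ containing a uniform half of each class, rounded down. Define $X_U$ as we defined $X$, using only edges inside $C\cup U$. Then $\mathbf E|X_U|\le2(\bar s+\lambda)$. Reveal $U$, its labels, and the epochs inside $C\cup U$. This determines $X_U$ and leaves at least half of each label class unused. So the conditional expected number of occurring tickets that join $X_U$ to the outside of $U$ is at most $2\phi|X_U|$. The conditional expected number lying wholly outside $U$ is $O(\lambda)$.

Event 2 counts occurring tickets that share an endpoint with another edge represented in $Y$ or $\Xi$. With probability $\Omega(1)$, that other edge lies inside $C\cup U$ and the ticket's remaining endpoint lies outside. The shared endpoint is then in $X_U$, by (K1). So event 2 contributes $O(\phi(\bar s+\lambda))$.

Event 3 contributes at most $2/n_0$ times the expected number of pairs $(\theta,y)$ in which $\theta$ occurs and $y\notin C$ lies on a represented edge disjoint from $\theta$. With probability $\Omega(1)$, such a pair has $y\in X_U$ and $\theta$ wholly outside $U$. So event 3 contributes $O(\lambda(\bar s+\lambda)/n_0)$. Integrating (3) completes the proof. ∎

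**Removing Special Labels.** A monitor may pay special attention to certain labels, which would make the load large. The next lemma shows that there are few such labels. Give the timed pair $(z,a)$ *mass* $\pi_a$.

**Lemma 5.2** *Let $\mu,\mu'\in[B/m,1]$. There are label sets $Z,Z'$, of sizes $\tilde O(\mu m/B)$ and $\tilde O(\mu'm/B)$, with the following property. Put $P=(V\setminus Z)\times(V\setminus Z')$. For each $\rho\in(0,1]$ there is a set $\mathcal E_\rho$ of timed pairs over $P$, called an envelope, which shrinks as $\rho$ grows and satisfies:*

*(a) Its mass is $\tilde O(1/\rho)$. The mass with any given tail is $\tilde O(B/(\rho\mu m))$, and the mass with any given head is $\tilde O(B/(\rho\mu'm))$.*

*(b) Except with negligible probability, a Poisson process on $\mathcal E_\rho$ with intensities at least $\rho\pi_a$ implies every timed pair over $P$ outside $\mathcal E_\rho$.*

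**Proof:** Start with $Z=Z'=\emptyset$. For each power of two $p\le1$, let $P_p$ be a Poisson sample of the current $P$, with intensity $p$ per pair. Let $H_p$ consist of the pairs in $P$ that $P_p$ fails to span with probability greater than $1/2$. By (2), $|H_p|\le4s/p$. Consider the potential
$$\Psi=\sum_{m^{-2}\le p\le1}\mathbf E\,\mathrm{rk}(P_p)=\tilde O(1),$$
none of whose terms can increase when $P$ shrinks.

Put $\nu=B/(\mu m)\le1$. Suppose that a label $\alpha$ is the tail of more than $\nu/p$ pairs of some $H_p$. This forces $p\ge m^{-2}$. With probability at least $\nu/2$, the sample $P_p$ contains one of these pairs; take the first in a fixed order. The sampled pairs with other tails are independent of this choice, and they fail to span it with probability greater than $1/2$. Thus adding $\alpha$ to $Z$ lowers $\Psi$ by at least $\nu/4$.

Perform such additions while possible, and treat heads symmetrically using $Z'$ and $\nu'=B/(\mu'm)$. The size bounds follow. At the end, every $H_p$ has at most $\nu/p$ pairs per tail and $\nu'/p$ pairs per head.

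Let $\mathcal E_\rho$ contain all $(z,0)$ with $z\in P$. For $a\ge1$, let it contain $(z,a)$ when $z\in H_p$, where $p$ is the largest power of two not exceeding $\rho p_{a-1}/r$. These sets shrink as $\rho$ grows. Part (a) follows from $\pi_a\le Rp_{a-1}$ and $\pi_0\le1/N$.

For (b), extend the process to all timed pairs over $P$, with intensity $\rho\pi_a$ on the new ones. If $(z,a)\notin\mathcal E_\rho$, the points of epoch below $a$ contain $r$ independent copies of $P_p$. They therefore span $z$, except with probability $2^{-r}$. By a union bound, the extended process implies all such timed pairs, except with negligible probability. In that event (K2) lets us remove the added points. ∎

A graph with small degrees has the same effect as this Poisson process.

**Lemma 5.3** *In the setting of Lemma 5.2, let $G'$ be a nonempty graph with out-degrees at most $\mu|G'|/B^2$ and in-degrees at most $\mu'|G'|/B^2$. Put $\rho=|G'|/m^2$, and let $\omega$ be a uniform relabeling. Except with negligible probability, $\omega[G']$ implies every timed pair over $P$ outside $\mathcal E_\rho$.*

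**Proof:** Apply Lemma 5.1 with $C=\emptyset$ and tickets $G'\times\mathcal E_\rho$. Let $\mathsf A$ report whether the timed pairs on the tickets have the stated property. By Lemma 5.2(a), $\lambda=\tilde O(1)$ and $\phi=\tilde O(1/B)$, and here $n_0=m$. Lemma 5.2(b) gives the property for $\Pi$. Hence it holds for $\Xi$, and by (K1) for $\omega[G']$. ∎

## 6 Answering a Query using a Distinct-Sample Grid

Our decoder first samples a history by running the monitor on random batches. This needs no access to the input stream. If the history is not good, it answers arbitrarily.

Otherwise, it finds the addresses with large distinct frequencies between each pair of levels, and calls them *hubs*. It reads the relevant edges at the hubs from the synopsis. It replaces all other edges by a Poisson process.

**Vertex and Label Classes.** Let $L$ be the largest integer with $m2^{-L}\ge B^5$. Put $V_i=\{u:h(u)=i\}$ for $i<L$ and $V_L=\{u:h(u)\ge L\}$, and let $n_i=|V_i|$. Except with negligible probability, every $n_i$ is within a factor of two of its mean.

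For $i,j<L$, apply Lemma 5.2 with $\mu=2^{-i}$ and $\mu'=2^{-j}$. This gives $Z_{ij}$, $Z'_{ij}$ and $\mathcal E^{ij}_\rho$. The set $Z_i=\bigcup_j(Z_{ij}\cup Z'_{ji})$ has size $\tilde O(2^{-i}m/B)\le n_{i+1}$. Proceeding in order of increasing $i$, we can therefore partition the labels into sets $\Omega_1,\dots,\Omega_L$ with
$$|\Omega_i|=n_i\ \text{ for all }i,\qquad\Omega_i\cap Z_i=\emptyset\ \text{ for }i<L.$$
Choose this partition as a function of the history and the sizes $n_i$ only. If the sizes are atypical, drop the second requirement.

Given the hub set $C$, write
$$V_i'=V_i\setminus C,\qquad F_{ij}=G\cap(V_i'\times V_j'),\qquad f_{ij}=|F_{ij}|.$$
A *star* consists of all edges from a hub $u\in V_i$ to a set $V_j'$. Its region is $(V_i'+u)\times V_j'$, whose active pairs are the star and $F_{ij}$. Stars directed into a hub are defined and treated symmetrically.

**Procedure GridDecode**

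1. *Find the hubs.* Start with $C=V_L$. Draw $B^5$ times from each current $F_{ij}$. If a vertex lies on at least $B/2$ of the draws from one $F_{ij}$, add one such vertex to $C$ and repeat.
2. *Estimate the counts.* For each nonempty $F_{ij}$, let $\hat f_{ij}$ be the reciprocal of the average clock in $B^5$ fresh draws. Put $\hat\rho_{ij}=\min\{1,\hat f_{ij}/(2Bn_in_j)\}$ and $\mathcal E_{ij}=\mathcal E^{ij}_{\hat\rho_{ij}}$.
3. *Select edges between hubs.* For all distinct hubs $u\in V_i$ and $v\in V_j$, draw $B^{14}$ times from $(V_i'+u)\times(V_j'+v)$. Keep the edge $(u,v)$ if it is drawn.
4. *Select stars.* Keep a star if at least one of $B^8$ draws from its region belongs to it. Let $G_C$ be the union of the kept edges and kept stars.
5. *Choose labels.* Give every unordered label pair an independent epoch. Map the hubs of each $V_i$ into $\Omega_i$ by a uniform injection, and let $\Omega_i'$ be the unused labels. Sort $\Omega_i'$ by decreasing *score*, defined below. Sort $V_i'$ by decreasing $h'$, breaking ties at random. Match the two lists to complete $\omega$.
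6. *Read the stars.* For each kept star and each level $l$, draw $B^{27}$ times from its region, restricted on the leaf side to $h'\ge l$. Compute the kernel $Y$ of the timed images of the star edges found and the edges kept in Step 3.
7. *Synthesize the rest.* For each nonempty $F_{ij}$, sample a Poisson process on the part of $\mathcal E_{ij}$ over $\Omega_i'\times\Omega_j'$, with intensities $\hat f_{ij}\pi_a/|\Omega_i'\times\Omega_j'|$. Attach a fresh draw from $F_{ij}$ to each point. This gives a multiset $\hat\Pi$ of tickets.
8. *Answer.* Apply $\Phi$ to the kernel of the union of $Y$ and the timed pairs of $\hat\Pi$. Return the translation of the result.

**Scores.** Fix the epochs and the hub labels. Consider a kept star with hub label $\alpha$ and leaves in $V_j'$. For $\beta\in\Omega_j'$ and a power of two $1\le t\le|\Omega_j'|$, sample $t$ independent uniform labels from $\Omega_j'$. Let $q_t(\beta)$ be the probability that the timed pairs joining $\alpha$ to these labels do not imply the timed pair joining $\alpha$ to $\beta$. The *score* of $\beta$ is the largest $t$ such that $q_t(\beta)>1/2$ for some kept star, or zero if there is no such $t$.

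Step 5 thus gives the labels that can matter for large stars to the vertices that survive the most subsampling.

**Analysis.** Fix a good history. Steps 1–4 do not use $h'$. So, given $h$, those steps, the hub labels and the epochs, Step 5 matches each $V_i'$ to $\Omega_i'$ uniformly. Given only $h$ and Steps 1–4, it follows that $\omega$ maps each $V_i$ uniformly onto $\Omega_i$, and that the edges have independent epochs. Finally, the partition $(V_i)$ is uniform given its sizes. Hence, without conditioning, $\omega$ is a uniform relabeling.

The first lemma shows that the envelopes chosen in Step 2 are large enough.

**Lemma 6.1** *Except with negligible probability, $|C|=O(B^5)$, each $i<L$ has $|V_i'|\ge n_i/2$, and every nonempty $F_{ij}$ satisfies the following.*

*(a) Its maximum degree is at most $f_{ij}/B^4$, and $\hat f_{ij}=(1\pm O(B^{-2}))f_{ij}$.*

*(b) The set $\omega[G]$ implies every timed pair over $\Omega_i\times\Omega_j$ outside $\mathcal E_{ij}$.*

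**Proof:** By Chernoff bounds, we may assume two facts throughout Step 1. Every vertex on more than a $B^{-4}$ fraction of $F_{ij}$ passes the test for $F_{ij}$, and no vertex on less than a $B^{-4}/4$ fraction does. Each addition then shrinks some $f_{ij}$ by a factor $1-B^{-4}/4$, so there are $\tilde O(B^4)$ additions. This gives the size and degree bounds. The estimate in (a) follows from Chebyshev's inequality.

For (b), fix $i,j<L$, and put $\mu=2^{-i}$ and $\mu'=2^{-j}$. Define a subgraph $G'$ deterministically, starting from $G$. While some vertex has out-degree greater than $\mu|G'|/B^2$, or in-degree greater than $\mu'|G'|/B^2$, delete its outgoing or incoming edges, respectively. This strips $\tilde O(B^2/\mu)$ tails and $\tilde O(B^2/\mu')$ heads.

By Markov's inequality, two things hold except with negligible probability. At most $B^3$ vertices are stripped tails in $V_i$ or stripped heads in $V_j$. Also,
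$$|G'\cap(V_i\times V_j)|\le B\mu\mu'|G'|/8.$$
By (a), those stripped vertices meet at most $f_{ij}/B$ edges of $F_{ij}$. All its other edges belong to $G'$. Therefore
$$f_{ij}\le B\mu\mu'|G'|/4\le Bn_in_j|G'|/m^2.$$
So $G'$ is nonempty and $\hat\rho_{ij}\le|G'|/m^2$. Now apply Lemma 5.3 to $G'$. Part (b) follows because envelopes shrink with $\rho$, the set $\Omega_i$ avoids $Z_{ij}$, and $\Omega_j$ avoids $Z'_{ij}$. ∎

The second lemma shows that nothing important is lost at the hubs.

**Lemma 6.2** *Except with negligible probability, (a) every edge that meets $C$ and is represented in $\kappa(\omega[G])$ belongs to $G_C$, and (b) Step 6 computes $Y=\kappa(\omega[G_C])$.*

**Proof:** There are $\tilde O(B^5)$ stars and $O(B^{10})$ pairs of hubs. By union bounds over the draws, we may assume the following, where $d$ is the size of a star and $F_{ij}$ is the other part of its region.

- A nonempty discarded star has $d<f_{ij}/B^7$.
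- A kept star has $d\ge f_{ij}/B^{14}$.
- The region of a discarded edge between hubs has more than $B^{13}$ active pairs.

Condition on $h$ and Steps 1–4, with these properties and with the size, degree and count bounds of Lemma 6.1.

(a) Suppose $f_{ij}>0$. By Lemma 5.2(a), a given edge in $V_i\times V_j$ has its timed image in $\mathcal E_{ij}$ with probability
$$\tilde O\big(1/(\hat\rho_{ij}n_in_j)\big)=\tilde O(B/f_{ij}).\tag{4}$$
When Lemma 6.1(b) holds, this is the only way for the edge to enter the kernel. Summed over all discarded stars, (4) gives $\tilde O(B^5\cdot B^{-6})$, which is negligible.

The region of a discarded edge $(u,v)$ between hubs consists of that edge, $F_{ij}$, a star out of $u$, and a star into $v$. One of the last three has at least $B^{12}$ edges. If it is $F_{ij}$, then (4) gives $\tilde O(B^{-11})$. If it is a star, then the timed image of $(u,v)$ is exchangeable with those of the star's edges. By (K1) and Lemma 4.2(a), it enters the kernel with probability at most $\bar s/B^{12}$. The sum over all pairs of hubs is negligible.

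(b) Condition also on the hub labels, and write $n'=|\Omega_j'|$. In the experiment defining $q_t$, a given label $\beta$ is sampled with probability at least $t/(2n')$. Conditioning on this makes the set of other sampled labels stochastically smaller. A timed pair plays no part in implying itself. So the pair of $\beta$ is in the kernel of the sample with probability at least $q_t(\beta)t/(2n')$. Averaging over the epochs and using Lemma 4.2(a),
$$\mathbf E\sum_\beta q_t(\beta)\le2n'\bar s/t.$$
Note that $q_t$ decreases with $t$. By Markov's inequality, except with negligible probability, at most $B^6n'/t$ labels of $\Omega_j'$ have score at least $t$, for all $j$ and $t$.

Consider a kept star with $d>r$ leaves in $V_j'$. Let $t$ be the largest power of two with $rt\le d-1$. Given that one leaf has label $\beta$, the other leaves receive a uniform $(d-1)$-subset of $\Omega_j'-\beta$. We can couple this subset to contain all labels other than $\beta$ among $rt$ independent samples. So, if $\beta$ has score below $t$, its edge is in $\kappa(\omega[G_C])$ with probability at most $2^{-r}$. By a union bound, we may assume that this happens for no edge.

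Every kernel leaf of the star is then among the first $B^6n'/t$ vertices of $V_j'$. Choose the largest $l$ with $2^{1-l}\ge\min\{1,2B^6/t\}$. By a Chernoff bound, all those vertices have $h'\ge l$, except with probability $e^{-\Omega(B^6)}$. The expected number of active pairs in the restricted region is at most
$$(d+f_{ij})\cdot4B^6/t=\tilde O(B^{20}).$$
For a star with $d\le r$, take $l=1$. Its whole region has $\tilde O(B^{14})$ active pairs.

By Markov's inequality and a union bound over the stars, each of these regions has at most $B^{26}$ active pairs, except with negligible probability. The $B^{27}$ draws then find all of them, again except with negligible probability. So Step 6 finds a subset of $\omega[G_C]$ that contains its kernel, and (K2) applies. ∎

We can now prove the main result.

**Theorem 6.3** *There is an absolute constant $c$ with the following property. Suppose that an anonymous query, whose answers list at most $k$ addresses, has an $S$-bit monitor with error $\epsilon$ on legal streams. Let $0<\delta<1/2$ and*
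$$K\ge\big((S+k+\log m)/\delta\big)^c.$$
*Then the query can be answered with error at most $\epsilon+\delta$ from the hash functions and the zero pattern of a Distinct-Sample Grid with parameter $K$.*

**Proof:** Choose $c$ so that $K\ge B^{33}$. If $m<B^6$, then $B^{13}$ draws list the whole graph, except with negligible probability, and we run the monitor on it.

Otherwise, use GridDecode. Except with negligible probability it makes $\tilde O(B^{32})\le K$ draws, so Lemma 3.1 applies. Fix a good history. Take the tickets $\bigcup_{i,j}F_{ij}\times\mathcal E_{ij}$, and let $\Xi$ be those that occur. By Lemmas 6.1 and 6.2 and (K2), except with negligible probability,
$$Y=\kappa(\omega[G_C])\qquad\text{and}\qquad\kappa(\omega[G])=\kappa(Y\cup\Xi),\tag{5}$$
where tickets stand for their timed pairs.

Condition on $h$, Steps 1–4 and the hub labels, with the size, degree and count bounds of Lemma 6.1. We are in the setting of Lemma 5.1, with $n_0=\Omega(B^5)$. Lemma 5.2(a) gives $\lambda=\tilde O(B)$. It also bounds the contribution of $F_{ij}$ to the load at a tail by
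$$\frac{f_{ij}}{B^4}\cdot\tilde O\!\left(\frac B{\hat\rho_{ij}n_i}\right)\cdot\frac1{n_j}=\tilde O(B^{-2}).$$
Heads are symmetric, so $\phi=\tilde O(B^{-2})$. The bound in Lemma 5.1 is therefore negligible. Apply that lemma with $\mathsf A(Y,\Gamma)=\Phi(\kappa(Y\cup\Gamma))$, for each fixing of the coins of $\Phi$.

The multiset $\hat\Pi$ is Poisson, and its means differ from those of $\Pi$ by factors $1\pm O(B^{-2})$. The two can be coupled to agree except with probability $O(\lambda/B^2)$, which is negligible. By (5), the decoder's answer is thus within negligible variation distance of
$$\omega^{-1}\big(\Phi(\kappa(\omega[G]))\big).$$

Here $\omega$ is uniform for every good history. By Lemma 4.2(b) and anonymity, the history is good and this answer is acceptable for $G$ with probability at least $1-\epsilon-\delta/2$. For large $c_0$, the negligible errors sum to at most $\delta/2$. ∎

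A *zero test*, also called an OR query [4], asks whether a given set of pairs contains an active pair.

**Corollary 6.4** *For an anonymous query, the following resources are polynomially equivalent. Each conversion may lose a factor polynomial in $k$, $\log m$ and $1/\delta$, and may add $\delta$ to the error.*

1. *Space on legal streams.*
2. *The number of randomized non-adaptive zero tests.*
3. *Space on streams of length at most $m^{40}$ that allow negative counts, where a pair is active when its count is nonzero.*

**Proof:** Theorem 6.3 converts (1) into (2), since each counter is used as a zero test. To convert (2) into (3), maintain for each test a uniformly random linear combination of its counts, modulo a prime. Choose the prime larger than $m^{40}$ and larger than $1/\delta$ times the number of tests. Finally, an algorithm for (3) is also one for (1). ∎

The polynomial loss between (1) and (2) cannot be made nearly linear. Connectivity has monitors of $m\,\mathrm{polylog}\,m$ bits [1], but it requires $m^2/\mathrm{polylog}\,m$ non-adaptive zero tests [4].

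Allowing multiplicities is also essential. If all counts stay in $\{0,1\}$, one counter gives the exact number of active pairs. A small family of zero tests cannot do so, because it would count distinct elements exactly in small space, contrary to [3].

## 7 Limits of Small-Space Detection

The tools of Section 5 also give lower bounds. When the degrees are balanced, the only hubs needed are the few vertices that happen to receive special labels. In a sparse graph their stars barely overlap, so they reveal only their sizes.

**Theorem 7.1** *There is an absolute constant $c'>0$ with the following property. Let $G_0$ and $G_1$ have the same degree sequence (in each sort), with average degree $d>0$ and maximum degree $\Delta$. Suppose that an $S$-bit monitor outputs $b$ with probability at least $2/3$ on every legal stream whose active graph is a relabeling of $G_b$. Then*
$$S+\log m=\Omega\big((md^2/\Delta^3)^{c'}\big).$$

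**Proof:** Take $k=0$ and $\delta=1/10$, and suppose that $md^2/\Delta^3\ge B^6$. In particular, $m\ge B^6$. We show that, for every good history and uniform $\omega$, the laws of $\kappa(\omega[G_0])$ and $\kappa(\omega[G_1])$ are within negligible distance. This contradicts Lemma 4.2(b). Hence $B^6>md^2/\Delta^3$, which is the claim.

Let $G$ be either graph. Put $\mu=\mu'=B^2\Delta/|G|$ and $\rho=|G|/m^2$. Then $\mu m\ge B^2$ and
$$(\mu m)^2\Delta/m\le4/B^2.\tag{6}$$
Take $Z$, $Z'$ and $\mathcal E_\rho$ from Lemma 5.2. They are the same for both graphs. Let $C=\omega^{-1}(Z\cup Z')$, a uniformly placed set of at most $\mu m$ vertices. By (6), it spans no edge, except with negligible probability.

Let $G_C$ be the edges that meet $C$, let $F$ be the rest, and put $Y=\kappa(\omega[G_C])$. Use the tickets $F\times\mathcal E_\rho$. Lemma 5.3 applies to $G$ itself, so $\kappa(\omega[G])=\kappa(Y\cup\Xi)$, except with negligible probability. Condition on $C$ and its labels. Then $\lambda=\tilde O(1)$, $\phi=\tilde O(1/B)$ and $n_0\ge m/2$. By Lemma 5.1 we may replace $\Xi$ by $\Pi$, whose timed pairs have a law depending only on
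$$|F|=|G|-\sum_{u\in C}\deg u.$$

Next, move each edge of $G_C$ whose leaf has another neighbor in $C$ to a fresh leaf outside $C$, keeping its epoch. There are enough fresh leaves, by (6). This produces vertex-disjoint stars of the same sizes.

Both before and after the move, an edge at $u\in C$ is in the kernel with probability at most $\bar s/\deg u$, by exchangeability and (K1). Given $u\in C$, each of its neighbors has another neighbor in $C$ with probability $O(|C|\Delta/m)$. So the probability that some moved edge belongs to either kernel is $O(\bar s|C|^2\Delta/m)$, which is negligible by (6). Outside this event, $Y$ is unchanged, by (K2).

After these replacements, the law of the kernel depends only on the degrees of the vertices that carry the labels in $Z\cup Z'$. The joint law of those degrees is determined by the degree sequence. ∎

For $d$-regular graphs the bound is $\Omega((m/d)^{c'})$. In particular, every isomorphism-invariant property that is non-constant on the cubic graphs with $m$ vertices requires $m^{\Omega(1)}$ space. Sharper exponents are known for particular problems, such as subgraph counting [19]. Theorem 7.1 holds for every pair of graphs with matching degrees, with no need to construct a hard distribution for the problem at hand.

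## 8 Conclusions

For anonymous queries on the active graph of a multigraph update stream, one grid of distinct samples can replace any one-pass monitor at polynomial cost in space. The synopsis can be deployed before the query is chosen. Its decoder finds the addresses with large distinct frequencies in subsampled traffic, reads samples of their neighbors, and needs only counts and uniform samples from the remaining edges.

Three questions remain open. What is the best exponent in Theorem 6.3? Can decoding be made efficient when the given monitor is efficient? Does the theorem extend from address pairs to tuples of three or more fields?
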